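\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\val}{\mathrm{Val}}
\newcommand{\dec}{\mathrm{dec}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}

\title{One Feedback Vertex Forces $\Omega(n^{4/3})$ Deterministic Linear Tests in Simple Stochastic Games with Biased Coins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Auger, Coucheney and Strozecki solve simple stochastic games with a bounded number of fork vertices in a linear number of operations, but their bound for games with a single feedback vertex is quadratic. We show that, when coins may be biased, a polynomial loss is unavoidable for deterministic algorithms that compare linear combinations of the sink values. We construct games with $n$ vertices, outdegree at most two and one feedback vertex on which such algorithms need $\Omega(n^{4/3})$ comparisons, even with unlimited preprocessing of the graph and the probabilities. For sink values of $b$ bits, with $C\log n\le b\le n^{1/3}$, we obtain the tight bound $\Theta(nb)$. The bounds also hold for fair coins if $n$ counts only the positional vertices and the sinks.
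\end{abstract}

\begin{center}
\bf keywords: stochastic games $\cdot$ feedback vertex set $\cdot$ linear decision trees
\end{center}

\section*{Introduction}

In a \emph{simple stochastic game} (SSG) \cite{condon}, two players MAX and MIN move a token along the arcs of a graph. Each player chooses the move at his own vertices, and a coin chooses it at the \emph{average} vertices. When the token enters a sink, MIN pays the value of that sink to MAX. The problem is to compute the expected payment under optimal play.

On an acyclic graph one backward pass suffices. Auger, Coucheney and Strozecki \cite{acs} studied how the number of arithmetic operations and comparisons grows as the graph moves away from being acyclic. Their two main parameters behave differently. If the number of \emph{fork vertices}, those with two outgoing arcs on cycles, is bounded, the cost stays linear in the number $n$ of vertices \cite[Theorem~3]{acs}. If all cycles meet a \emph{feedback vertex set} of size $k$, their dichotomy method solves stopping games at cost $O(n^{k+1})$, which is already quadratic for $k=1$ \cite[Theorems~7 and~8]{acs}. The extra factor $n$ is the number of bits of precision to which the dichotomy is run.

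The dependence on $k$ has since been overtaken by general algorithms. Fixed points of contractions can be found with fewer evaluations than nested dichotomy uses \cite{bfgms,cly}. All SSGs can be solved in quasipolynomial time \cite{sf}, and a recent preprint gives a polynomial algorithm \cite{openai} (see the account in \cite{acit}). These results leave open the case at the bottom of the hierarchy: is a game with one feedback vertex any harder than an acyclic game?

The known lower bounds do not answer this question. Some concern a particular algorithm, such as strategy iteration \cite{friedmann,fearnley}. Others concern black-box abstractions, such as unique sink orientations or monotone maps \cite{ss,epry}, whose hard instances need not be games. We know of no unconditional lower bound, superlinear in the number of arcs, on the number of comparisons needed to solve an SSG whose graph and probabilities are known.

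\subsection*{Our contribution}

We prove such a bound with a single feedback vertex. The graph and the probabilities, which we call the \emph{arena}, are fixed, and the input is the vector of sink values. The algorithm may test the sign of any affine form in the input, and only these tests are charged.

\begin{theorem}\label{th:main}
There is a constant $C$ such that the following holds for all integers $n\ge C$ and $b$ with $C\log_2 n\le b\le n^{1/3}$. There is a stopping arena with at most $n$ vertices, outdegree at most two, a feedback vertex set of size one, and coins with dyadic biases of $n^{O(1)}$ bits. It has a vertex $o$ such that every deterministic linear decision tree deciding whether $\val(o)>1/2$, for sink values that are multiples of $2^{-b}$, has depth at least $nb/C$.
\end{theorem}

The bound is tight, since $n(b+1)$ tests read every bit of every sink. Taking $b=\lfloor n^{1/3}\rfloor$ gives $\Omega(n^{4/3})$ tests, whereas $O(n)$ tests suffice at any precision when the number of fork vertices is bounded. In this model, therefore, the linear bound of \cite{acs} does not extend to feedback vertex sets, and no bound $g(k)\,n^{4/3-\varepsilon}$ is possible.

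The scope of the result is limited in three ways. It does not cover randomized algorithms, or algorithms that multiply two quantities depending on the sink values. For the fair coins of \cite{acs}, it is a bound in terms of the number of positional vertices and sinks (Corollary~\ref{cor:fair}), and we obtain no superlinear bound in the total number of vertices. Finally, for real sink values we only place the optimal exponent between $4/3$ and $2$.

Counting connected components \cite{dl,benor} cannot prove Theorem~\ref{th:main}: there are at most $2^n$ pairs of strategies, each optimal on a convex set of inputs. We use instead a problem whose solution is much easier to check than to find. In Section~\ref{sec:tables}, we consider many tables whose entries are costly to decode, and show that a constant fraction of the entries must be decoded. The tables adapt the pointer function of G\"o\"os, Pitassi and Watson \cite{gpw}, with the direct pointers mentioned by Ambainis et al.\ \cite{abblss}. The passage to linear tests follows the simulation method of \cite{rm,gpw,cklm}.

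The main new step is in Section~\ref{sec:circuit}. Given the solution of the tables, written as one number $h$, a \emph{monotone} circuit can compute $-h$ with only as many decoders as one table has entries. In Section~\ref{sec:game} we close this circuit into a game whose feedback vertex is forced to carry $h$. The idea that a fixed point can use fewer copies of a subroutine than any sequential computation appears, in another setting, in the work of Abbott, Mhalla and Pocreau on indefinite causal order \cite{amp}.

\section{Definitions and standard results}

\begin{definition}[Arena, SSG]
An \emph{arena} is a directed graph whose vertices are divided into MAX vertices, MIN vertices, average vertices and sinks. Sinks have no outgoing arc, and the other vertices have one or two. Each average vertex carries a probability distribution on its outgoing arcs. An \emph{SSG} is an arena together with a value in $[0,1]$ for each sink.
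\end{definition}

MAX and MIN vertices are called \emph{positional}. An arena is \emph{stopping} if a sink is reached with probability one, whatever the players do. In a stopping SSG, the vector $\val$ of values is the unique solution of the \emph{optimality conditions} \cite{condon}: it takes the given values at the sinks, and at a MAX, MIN or average vertex it is the maximum, minimum or expectation of its values at the successors.

\begin{definition}[Linear decision tree]
A \emph{linear decision tree} for an arena is a binary tree whose internal nodes test inequalities $\ell\ge0$, where $\ell$ is any real affine form in the sink values, and whose leaves carry the answers.
\end{definition}

Backward propagation, value iteration, and the fork-vertex and dichotomy algorithms of \cite{acs} all give such trees. Once optimal strategies are known, every value is a known linear form, and one more test compares it with $1/2$. So Theorem~\ref{th:main} also applies to finding optimal strategies. For comparison, we record the usual upper bounds in this model. The third is Megiddo's parametric search \cite{megiddo}.

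\begin{proposition}\label{prop:upper}
In a stopping arena whose positional vertices and sinks number $N$ in total, the values can be expressed as affine forms in the input after
\begin{enumerate}
\item $N$ tests, if the arena is acyclic;
\item $O(N)+2^{O(k)}$ tests, if it has $k$ fork vertices;
\item $O(N^2)$ tests, if one vertex lies on all cycles;
\item $N(b+1)$ tests, if the sink values are multiples of $2^{-b}$.
\end{enumerate}
\end{proposition}

\begin{proof}
The first item is backward propagation, and the last is binary search on each sink.

For the second, treat the strongly connected components starting from the sinks. A component without positional vertices needs no test. In any other component containing a cycle, mark the fork vertices, or one vertex if there is no fork. An unmarked vertex has a single arc inside the component. Its value is thus a function $\max(a,\min(a',\lambda t+c))$ of the value $t$ of the next marked vertex, where $\lambda\ge0$ is a constant and $a,a',c$ are affine forms. These functions are computed backwards, with at most two tests per positional vertex. We then find the values of the marked vertices by trying all outcomes of the remaining minima and maxima, and propagate them.

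For the third, turn the feedback vertex $v$ into a sink of value $t$, and let $\phi(t)$ be the value that the optimality condition would assign to $v$. Since the arena is stopping, $\phi(t)-t$ is strictly decreasing, and it vanishes at $\val(v)$. Run backward propagation with the unknown $t=\val(v)$. Each comparison is between two affine functions of $t$. If their slopes are equal, one test decides it. Otherwise it is decided by the sign of $\phi(t)-t$ at their crossing point, which costs $O(N)$ tests.
\end{proof}

\section{Tables with pointers}\label{sec:tables}

From now on $m\ge32$ and $R=2^r$ are powers of two with $m\le R\le 2^{m/4}$, and $S=m/4$. We write $[\,\cdot\,]$ for the indicator of a condition.

\subsection{Reading the entries}

An \emph{array} $z=(z_{s,i,\rho})$ consists of tables $s=1,\dots,S$, each with columns $i=1,\dots,m$ and rows $\rho=0,\dots,R-1$. A pair $(i,\rho)$ is a \emph{position}. The $M=SmR$ entries belong to
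\[ E=\{-1\}\cup\{a2^{mt}: 0\le a<2^m,\ 0\le t<r\}, \]
where $a$ and $t$ are integers. Every integer in $[0,R^m)$ is a sum of $r$ nonnegative elements of $E$.

\begin{definition}[Valid array]
An array is \emph{valid} if there are distinct columns $j_1,\dots,j_S$, and rows $w_{s,i}$ for $1\le i<j_s$, such that:
\begin{itemize}
\item[(V1)] $z_{s,i,w_{s,i}}=-1$ for all $i<j_s$;
\item[(V2)] the entries in column $j_s$ of table $s$ are nonnegative, and their sum is $\sum_{i<j_s}w_{s,i}R^{i-1}$;
\item[(V3)] for $s\ne t$ and $i<j_t$, we have $w_{s,i}\ne w_{t,i}$ if $i<j_s$, and $z_{s,i,w_{t,i}}=0$ if $i=j_s$.
\end{itemize}
\end{definition}

Thus $j_s$ is the first column of table $s$ without a $-1$, and its sum points to a $-1$ in each earlier column. In particular $z$ determines all $j_s$ and $w_{s,i}$. With $B=2m$, the \emph{sign} and the \emph{key} of a valid array are
\[ f(z)=(-1)^{j_1+\dots+j_S},\qquad h(z)=\sum_{s=1}^S j_sB^{S-s}. \]

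Table $s$ \emph{claims} position $(i,\rho)$ if $i=j_s$, or if $i<j_s$ and $\rho=w_{s,i}$. The first table to claim a position \emph{owns} it. The next lemma will allow us to decode only one entry per position.

\begin{lemma}\label{lem:own}
Let $z$ be valid. If $i<j_s$ and $i\notin\{j_1,\dots,j_{s-1}\}$, then table $s$ owns $(i,w_{s,i})$. If table $s$ does not own $(j_s,\rho)$, then $z_{s,j_s,\rho}=0$.
\end{lemma}

\begin{proof}
In both cases the column $i$ in question differs from $j_t$ for every $t<s$. So an earlier table $t$ can only claim $(i,w_{t,i})$ in this column, and (V3) applies.
\end{proof}

\begin{lemma}\label{lem:adversary}
A deterministic algorithm computing $f$ on valid arrays reads at least $m^2R/32$ entries in the worst case.
\end{lemma}

\begin{proof}
We describe an adversary. When an entry that is not yet fixed is read, it is fixed to $0$. As soon as a column of a table has $R/2$ such zeros, the column is \emph{closed} and its other entries are fixed to $-1$. Just before answering the $(mR/8)$-th query to table $s$, the adversary \emph{settles} this table, reserving some positions as it does so.
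\begin{enumerate}
\item Choose a column $j_s$ that is not closed in table $s$ and has not been chosen for another table. Fewer than $m/4+S=m/2$ columns are excluded, so both parities are available.
\item Fix to $-1$ all remaining entries of the table outside column $j_s$. Each column $i<j_s$ now has at least $R/2$ entries $-1$. Choose one at an unreserved position $(i,w_{s,i})$, and reserve that position.
\item Column $j_s$ has more than $R/2$ entries that are not fixed. Choose $r$ of them at unreserved positions, reserve these positions, and write there nonnegative elements of $E$ with the sum required by (V2). Fix the rest of the column to $0$.
\end{enumerate}
Reservations are common to all tables. A column receives at most $S+r\le R/2$ of them in total, so all these choices are possible. When every table is settled the array is valid, condition (V3) being ensured by the reservations.

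After fewer than $SmR/8=m^2R/32$ queries, some table is not settled. Settle the remaining tables, the last one with either parity. This gives two valid arrays of opposite signs, both consistent with the answers.
\end{proof}

\subsection{From entries to linear tests}

Fix a prime $p$ with $4^m<p<2\cdot4^m$. Our assumptions give $128M=32m^2R\le2^m$. For a residue $\zeta=a+2^mt\in[0,p)$ with $0\le a<2^m$, let $\dec(\zeta)=a2^{mt}$ if $t<r$, and $\dec(\zeta)=-1$ otherwise. This map is onto $E$.

Let $X=\{0,\dots,p-1\}^4\setminus\{0\}$. A pair $(x,y)\in X^M\times X^M$ \emph{encodes} the array with entries
\[ z_\alpha=\dec\bigl(\langle x_\alpha,y_\alpha\rangle \bmod p\bigr), \]
where $\alpha$ ranges over the triples $(s,i,\rho)$. We show that an entry is worth $\Omega(m)$ linear tests. The proof is the hitting argument of \cite{cklm}, with the median step used for real communication \cite{begj,drnv}. We give it in full because our alphabet is large.

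\begin{lemma}\label{lem:hit}
For every residue $\zeta$ there is a random pair of sets $U,U'\subseteq X$ such that all inner products between $U$ and $U'$ equal $\zeta$ modulo $p$, and each of $U,U'$ misses any fixed $Y\subseteq X$ of size at least $\tau=8|X|/p$ with probability at most $1/8$.
\end{lemma}

\begin{proof}
Let $\Pi$ be uniform in $GL_4(\mathbb F_p)$. Take for $U$ the image of the line $\{(1,t,0,0):t\in\mathbb F_p\}$ under $\Pi$, and for $U'$ the image of $\{(\zeta,0,1,t):t\in\mathbb F_p\}$ under the inverse transpose of $\Pi$. All inner products equal $\zeta$. Two distinct points of either line are mapped to a uniform pair of linearly independent vectors. So $\chi=|U\cap Y|$ has mean $p|Y|/|X|\ge8$, and
\[ \mathbb E\,\chi(\chi-1)\le \frac{p(p-1)|Y|^2}{(p^4-1)(p^4-p)}\le(\mathbb E\chi)^2 . \]
Its variance is at most its mean, and Chebyshev's inequality gives the claim. The same applies to $U'$.
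\end{proof}

\begin{proposition}\label{prop:lower}
A linear decision tree in the coordinates of $(x,y)$ that outputs $f(z)$ on every encoding of every valid array $z$ has depth at least $m^3R/128$.
\end{proposition}

\begin{proof}
From a tree of depth $T$ we build an algorithm that reads at most $4T/m$ entries. Lemma~\ref{lem:adversary} then gives the result.

The algorithm keeps a node of the tree, the set $I$ of unread indices, and nonempty sets $A,A'\subseteq X^M$. Every pair in $A\times A'$ reaches the node and encodes the entries already read. Let $A_I$ be the projection of $A$ on $I$. For $\alpha\in I$, an \emph{$\alpha$-fibre} is a maximal nonempty set of points of $A_I$ that agree outside $\alpha$, seen as a subset of $X$. We maintain that $A_I$ and $A'_I$ are \emph{thick}, meaning that all their fibres have size at least $\tau$. The potential
\[ \Delta=\log_2\frac{|X|^{2|I|}}{|A_I|\,|A'_I|} \]
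is nonnegative. We start at the root with $A=A'=X^M$, so that $\Delta=0$. There are two kinds of steps.

\emph{Reading $\alpha\in I$.} Read $z_\alpha$ and choose $\zeta$ with $\dec(\zeta)=z_\alpha$. By Lemma~\ref{lem:hit} and Markov's inequality, we can choose $U,U'$ so that $U$ meets at least half of the $\alpha$-fibres of $A_I$, and $U'$ at least half of those of $A'_I$. Restrict $A$ to $x_\alpha\in U$ and $A'$ to $y_\alpha\in U'$, and remove $\alpha$ from $I$. Thickness is preserved, since a fibre in another direction is kept or deleted as a whole, and projects injectively. If $d,d'$ were the average sizes of the $\alpha$-fibres, then $\Delta$ increases by at most $\log_2(4dd'/|X|^2)$.

We take this step whenever some $\alpha\in I$ has $\min(d,d')<4M\tau$. It then decreases $\Delta$ by at least $\log_2(p/128M)\ge m$.

\emph{Following a test.} Otherwise, keep in $A$ one preimage of each point of $A_I$, and do the same for $A'$. Write the current test as $\ell(x)\ge\ell'(y)$, and let $\mu,\mu'$ be medians of $\ell$ on $A$ and of $\ell'$ on $A'$. If $\mu\ge\mu'$, restrict the sets to $\ell\ge\mu$ and $\ell'\le\mu'$. If not, restrict them to $\ell\le\mu$ and $\ell'\ge\mu'$. At least half of each set remains and the outcome of the test is now constant, so we move to the corresponding child.

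To restore thickness, repeatedly delete fibres of size less than $\tau$. Before the step $A_I$ had at most $|A_I|/4\tau$ fibres in all directions together, and each is deleted at most once. So at least a quarter of $A_I$ survives the step, and likewise for $A'_I$. Thus $\Delta$ increases by at most $4$.

Since $\Delta\ge0$, a leaf is reached after at most $4T/m$ readings, and we output its label. To see that the label is correct, imagine reading all remaining indices, which thickness allows. This leaves an encoding of $z$ that reaches the same leaf.
\end{proof}

\section{A monotone circuit that negates the key}\label{sec:circuit}

A \emph{circuit} has real inputs and gates $\min(a,a')$, $\max(a,a')$ and $\lambda a+\lambda'a'$, with dyadic weights $\lambda,\lambda'$. It is \emph{monotone} if all weights are nonnegative. Constants are obtained from inputs equal to $1$ and $-1$. With this convention every circuit is positively homogeneous in its inputs. Let $\xi$ be the vector consisting of $1$, the coordinates of $x$ and $y$, and the negatives of all these numbers. This section proves the following.

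\begin{proposition}\label{prop:circuit}
There is a monotone circuit with inputs $(\xi,u)$, with $O(m^2R)$ gates, and with weights of $R^{O(1)}$ bits, whose outputs $\Phi$ and $\Psi$ satisfy
\[ \Phi(\xi,h(z))=-h(z),\qquad \Psi(\xi,h(z))=f(z) \]
whenever $(x,y)$ encodes a valid array $z$.
\end{proposition}

Throughout the section, values of gates refer to such an input, with $u=h(z)$.

\subsection{Circuits and signals}

We use the standard \emph{dual-rail} transformation. If a circuit computes $g$ from $a$, then a monotone circuit of twice the size computes $(g,-g)$ from $(a,-a)$. It keeps each gate together with its negative, using $-\min(a,a')=\max(-a,-a')$.

For an integer $a$ and an integer constant $c$, we have
\[ [a\ge c]=\max(0,\min(1,a-c+1)), \]
which is monotone in $a$. For a bit $\beta$ and $0\le a\le K$, we have $\beta a=\min(a,K\beta)$. Hence $O(d)$ gates with integer weights suffice to extract the bits of a $d$-bit integer, to multiply two such integers by shifting and adding, or to reduce modulo a constant by long division. So an entry can be decoded with $O(m)$ gates. Let $\Gamma$ be the dual-rail version of this \emph{decoder}. It maps the $18$ numbers $\pm1,\pm x_\alpha,\pm y_\alpha$ to $\pm z_\alpha$, and its weights are integers of $O(m^2)$ bits. We can afford only $O(mR)$ copies of $\Gamma$, that is, a bounded number per position.

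The \emph{prefixes} of the key are $P_0=0$ and $P_s=BP_{s-1}+j_s$, so that $P_S=u$.

\begin{lemma}\label{lem:prefix}
All prefixes are computed by a monotone circuit with $O(m^2\log m)$ gates.
\end{lemma}

\begin{proof}
Let $t=P_s/B$. Its integer part is $P_{s-1}$, its fractional part is at most $1/2$, and $t\le2^d$ for $d=S\log_2B$. Start from $(a,a')=(t,0)$ and apply, for $c=2^{d-1},2^{d-2},\dots,1,\frac12$, the map
\[ (a,a')\longmapsto\bigl(\min(a,a'+c),\ \max(a-c,a')\bigr). \]
It preserves $a+a'$, and it folds the difference $a-a'\in[0,2c]$ onto $[0,c]$ by reflection in $c$. As $2c$ is an integer, the distance of $a-a'$ to $\mathbb Z$ is unchanged. At the end $a-a'$ is the fractional part of $t$, so $2a'=P_{s-1}$.
\end{proof}

We now represent numbers as differences, a usual way to avoid subtraction. A \emph{signal} is a pair of gates $(g,q)$. Its \emph{value} is $g-q$ and its \emph{offset} is $q$. A monotone circuit can be run on signals with constant overhead. Linear gates act on both components, the minimum of $(g,q)$ and $(g',q')$ is
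\[ \bigl(\min(g+q',\,g'+q),\ q+q'\bigr), \]
and the maximum is similar. Each new offset is a fixed nonnegative combination of the old ones.

\begin{definition}[Level, height]
A signal has \emph{level $s$} if its offset is $\sum_{t<s}\gamma_tP_t$ for constants $\gamma_t\ge0$. Its \emph{height} at this level is the least $H\ge1$ such that $\gamma_t\le H^{s-t}$ for $1\le t<s$.
\end{definition}

Signals of level $s$ include the constants and are closed under monotone circuits. They also have level $s+1$, with no greater height. The digit $j_s$ is the value of $(P_s,BP_{s-1})$, which has level $s$. Exchanging the two gates gives $-j_s$ at level $s+1$. Our task is to obtain $-j_s$ at level $s$.

\subsection{Sharing the decoders}

Fix a column $i$, and put $\nu_{s,\rho}=[\,j_s>i\text{ and }w_{s,i}\ne\rho\,]$. Table $s$ claims $(i,\rho)$ exactly when $[j_s\ge i]-\nu_{s,\rho}=1$.

\begin{lemma}\label{lem:share}
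Suppose that each $\nu_{s,\rho}$ is the value of a signal of level $s$. With $O(mR)$ more monotone gates we obtain signals $Z^+_{s,\rho}$ and $Z^-_{s,\rho}$ of level $s$, for all $s$ and $\rho$, whose values are $\pm z_{s,i,\rho}$ whenever table $s$ owns $(i,\rho)$. The largest height grows by a factor $2^{m^{O(1)}}$.
\end{lemma}

\begin{proof}
\emph{Placing the tables at different scales.} Form signals of level $s$ with values
\[ \lo_s=i\,[j_s\ge i],\qquad \hi_{s,\rho}=i+(m+1-i)\,\nu_{s,\rho}. \]
For each $s$, give these $R+1$ signals a common offset $q_s$, by adding to both gates of each one the sum of the other offsets. Prefix and suffix sums do this with $O(R)$ gates. Let $H$ be the largest resulting height, let $W$ be the least power of two with $W\ge\max(2H,8m)$, and put
\[ Q_s=\sum_{t<s}W^{-t}j_t=\sum_{t<s}W^{-t}(P_t-BP_{t-1}). \]
For $1\le t<s$, the coefficient of $P_t$ in $Q_s$ lies between $W^{-t}/2$ and $W^{-t}$. Its coefficient in $W^{-s}q_s$ is at most $W^{-t}(H/W)^{s-t}\le W^{-t}/2$. So $Q_s$ and $Q_s-W^{-s}q_s$ are nonnegative combinations of prefixes, and each is computed by $O(S)$ monotone gates. For a signal $(g,q_s)$ of value $a$, the gate $W^{-s}g+(Q_s-W^{-s}q_s)$ has value $Q_s+W^{-s}a$. We thus have ordinary gates with values $Q_s+W^{-s}\lo_s$ and $Q_s+W^{-s}\hi_{s,\rho}$.

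\emph{Selecting the owner.} Fix a row $\rho$, and gates $\theta_1,\dots,\theta_S$ with values in $[-\frac14,\frac14]$. Define a chain of monotone gates by $\mu_{S+1}=0$ and
\[ \mu_s=\max\Bigl(Q_s+W^{-s}(\lo_s+\theta_s),\ \min\bigl(Q_s+W^{-s}(\hi_{s,\rho}+\theta_s),\ \mu_{s+1}\bigr)\Bigr). \]
We claim that if table $t$ owns $(i,\rho)$, then
\begin{equation}\label{eq:select}
\mu_1=Q_t+W^{-t}(i+\theta_t).
\end{equation}
Indeed $\lo_t=\hi_{t,\rho}=i$, so $\mu_t$ has this value. For $s<t$, the same number can be written $Q_s+W^{-s}(j_s+\varepsilon)$ with $0\le\varepsilon\le(m+1)/(W-1)\le\frac12$. Table $s$ does not claim the position. Hence either $j_s<i$ and $(\lo_s,\hi_{s,\rho})=(0,i)$, or $j_s>i$ and $(\lo_s,\hi_{s,\rho})=(i,m+1)$. In both cases $\lo_s+1\le j_s\le\hi_{s,\rho}-1$, and therefore
\[ \lo_s+\theta_s\le j_s+\varepsilon\le\hi_{s,\rho}+\theta_s . \]
The value passes unchanged through stages $t-1,\dots,1$, which proves \eqref{eq:select}.

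\emph{Decoding once.} Let $\eta=2^{-2m-3}$, so that $\eta p\le\frac14$. Build one chain with all $\theta_s=0$, and call its output $\mu$. For each of the $18$ inputs of $\Gamma$, build a chain in which $\theta_s$ is $\eta$ times that input for the entry $(s,i,\rho)$, and pair its output with the offset $\mu$. If table $t$ owns the position, then by \eqref{eq:select} these $18$ signals carry the inputs for the entry $(t,i,\rho)$, multiplied by $\eta W^{-t}$.

Run one copy of $\Gamma$ on these signals. Its outputs are signals $(g^\pm,\kappa^\pm\mu)$, where $\kappa^\pm$ are integers between $0$ and $2^{m^{O(1)}}$ that depend only on $\Gamma$. By homogeneity their values are $\pm\eta W^{-t}z_{t,i,\rho}$. For every $s$, set
\[ Z^\pm_{s,\rho}=\frac{W^s}{\eta}\,\bigl(g^\pm-\kappa^\pm W^{-s}i,\ \ \kappa^\pm Q_s\bigr). \]
Only a constant is subtracted, so the gates are monotone. This signal has level $s$ and height at most $W\max(1,\kappa^\pm/\eta)$. Since $\mu=Q_t+W^{-t}i$, it has the required value when $s=t$.

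We have used $O(R+S)$ gates per table and $O(S+m)$ per row, hence $O(mR)$ in total.
\end{proof}

\subsection{Following the pointers}

\begin{proof}[Proof of Proposition~\ref{prop:circuit}]
Compute the prefixes by Lemma~\ref{lem:prefix}. Let $K=R^m$. For $0\le i<j_s$, let
\[ \Lambda_{s,i}=\sum_{i'\le i}w_{s,i'}R^{i'-1}\in[0,K). \]
We treat the columns in the order $i=m,\dots,1$. On reaching column $i$, we have for every $s$ signals $L^\pm_{s,i}$ of level $s$, whose values are $\pm\Lambda_{s,i}$ \emph{whenever $j_s>i$}. For $i=m$ this asks nothing, and we take zero signals. Each step below is carried out for all tables before the next one begins.

\emph{Step 1: read the pointer.} Comparing $\Lambda_{s,i}$ with the multiples of $R^{i-1}$ yields all the bits $[w_{s,i}\ne\rho]$, and the number $\Lambda_{s,i-1}$, with $O(R)$ gates. Run the dual-rail version of this circuit on $L^\pm_{s,i}$. We get signals $F^\pm_{s,\rho}$ and $D^\pm_s$ of level $s$, whose values are $\pm[w_{s,i}\ne\rho]$ and $\pm\Lambda_{s,i-1}$ whenever $j_s>i$. Whatever $j_s$ is,
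\begin{align*}
\nu_{s,\rho}&=\min\bigl([j_s>i],\ \max(0,F^+_{s,\rho})\bigr),\\
-\nu_{s,\rho}&=\max\bigl(-[j_s>i],\ \min(0,F^-_{s,\rho})\bigr).
\end{align*}
The first formula gives a signal of level $s$. The second gives one of level $s+1$, where both $j_s$ and $-j_s$ are available.

\emph{Step 2: decode.} Apply Lemma~\ref{lem:share} to obtain the signals $Z^\pm_{s,\rho}$.

\emph{Step 3: discard the positions taken by earlier tables.} Let
\[ a_{s,\rho}=[\text{no table }t<s\text{ claims }(i,\rho)],\qquad d_s=[\,i\notin\{j_1,\dots,j_{s-1}\}\,]. \]
These bits equal $1$ for $s=1$. The bit $a_{s+1,\rho}$ is obtained from $a_{s,\rho}$, $j_s$ and $\nu_{s,\rho}$ by $O(1)$ gates, and so is $d_{s+1}$ from $d_s$ and $j_s$. The dual-rail transformation therefore gives $\pm a_{s,\rho}$ and $\pm d_s$ at level $s$, by induction. Put
\[ Y^\pm_{s,\rho}=\max\bigl(-Ka_{s,\rho},\ \min(Ka_{s,\rho},\,Z^\pm_{s,\rho})\bigr). \]
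Its value is $\pm z_{s,i,\rho}$ if table $s$ owns the position, and $0$ if an earlier table does. By Lemma~\ref{lem:own}, when $j_s=i$ the value is $\pm z_{s,i,\rho}$ for every $\rho$.

\emph{Step 4: recognize column $j_s$.} Define the signal of level $s$
\[ e_{s,i}=\min\Bigl(d_s,\ \min_\rho\max\bigl(\nu_{s,\rho},\,1+Y^+_{s,\rho}\bigr)\Bigr). \]
Its value always lies in $[0,1]$. If $j_s=i$, it is $1$, because $d_s=1$ and the column is nonnegative. If $j_s>i$, it is $0$. Indeed, either $d_s=0$, or table $s$ owns $(i,w_{s,i})$ by Lemma~\ref{lem:own}, and then the term $\rho=w_{s,i}$ vanishes by (V1).

\emph{Step 5: pass on the pointers.} Define
\[ L^\pm_{s,i-1}=\max\Bigl(\min\bigl(\textstyle\sum_\rho Y^\pm_{s,\rho},\,K(2e_{s,i}-1)\bigr),\ \min\bigl(D^\pm_s,\,K(2[j_s>i]-1)\bigr)\Bigr). \]
If $j_s=i$, the first term is $\pm\Lambda_{s,i-1}$ by (V2), and the second is at most $-K$. If $j_s>i$, the first term is at most $-K$, and the second is $\pm\Lambda_{s,i-1}$. This is the property needed for column $i-1$.

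When all columns have been treated, Step 4 gives
\[ -j_s=\max_i\bigl((m+1-i)\,e_{s,i}\bigr)-(m+1). \]
So $-j_s$ is the value of a signal $(g_s,\sum_{t<s}\gamma_{s,t}P_t)$ of level $s$. We can now cancel the offsets one level at a time. The identity
\[ -P_s=B\,(-P_{s-1})+g_s+\sum_{t<s}\gamma_{s,t}\,(-P_t) \]
gives ordinary monotone gates with values $-P_1,\dots,-P_S$, at a total cost $O(S^2)$. The last of them is $\Phi$. From the gates $\pm P_s$, a dual-rail circuit of size $O(m)$ computes $\Psi=f(z)$.

Each column costs $O(mR)$ gates, so the circuit has $O(m^2R)$ gates. The offsets of the signals of each level have integer coefficients. Each operation on these signals, and each use of Lemma~\ref{lem:share}, multiplies the largest height by at most $2^{m^{O(1)}}$. Hence all heights, and all the numbers $W$, are at most $2^{R^{O(1)}}$, and all weights have $R^{O(1)}$ bits.
\end{proof}

\section{SSGs with one feedback vertex}\label{sec:game}

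Average vertices cannot amplify a value. We therefore represent the gates of a circuit at small scales around a \emph{base} vertex $\beta$. A vertex $t$, equipped with a \emph{scale} $\sigma$ that is a power of two, \emph{represents} the number $(\val(t)-\val(\beta))/\sigma$.

\begin{lemma}\label{lem:gates}
Let a base vertex be given, and a vertex with a scale for each input of a monotone circuit. We can add at most three vertices per gate, with arcs only to earlier vertices, so that the optimality conditions at the new vertices force each gate to be represented by one of them. The new scales and probabilities are dyadic, with bit length polynomial in that of the circuit and the input scales.
\end{lemma}

\begin{proof}
Suppose that $t$ represents $a$ at scale $\sigma$. An average vertex going to $t$ with probability $\pi$, and to the base otherwise, has value $\val(\beta)+\pi\sigma a$. Let a gate have arguments $a,a'$, represented at scales $\sigma,\sigma'$.

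For a minimum or a maximum, use two such average vertices to bring both arguments to the scale $\min(\sigma,\sigma')$, and join them by a MIN or a MAX vertex. For $\lambda a+\lambda'a'$, let $\sigma''$ be the largest power of two at most $\min(\sigma,\sigma')/(2\max(1,\lambda,\lambda'))$. Use two such vertices with probabilities $2\lambda\sigma''/\sigma$ and $2\lambda'\sigma''/\sigma'$, and join them by a fair coin. The result represents the gate at scale $\sigma''$. Each gate divides the smallest scale by at most $4\max(1,\lambda,\lambda')$, which gives the bound on the bit lengths.
\end{proof}

\begin{proposition}\label{prop:game}
There is a stopping arena with $O(m^2R)$ vertices, with dyadic probabilities of $R^{O(1)}$ bits, and with vertices $v$ and $o$, such that every cycle goes through $v$. Its sinks can be given values that are affine in $(x,y)$ and are multiples of $2^{-2m-3}$, so that, whenever $(x,y)$ encodes a valid array $z$, we have $\val(o)>1/2$ if and only if $f(z)=1$.
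\end{proposition}

\begin{proof}
Let $J\ge1$ be a Lipschitz constant of $\Phi$ and $\Psi$ for the maximum norm. We may take $J=2^{R^{O(1)}}$. Recall that $\eta=2^{-2m-3}$, and let $\delta$ be the largest power of two with $J^2B^S\delta/\eta<1$.

Create a sink $c$ of value $1/2$, and for each coordinate $\xi_l$ of $\xi$ a sink of value $1/2+\eta\xi_l\in[\frac14,\frac34]$. Create also a MAX vertex $v$, whose only arc is specified below.

Let $\Phi^*$ be the circuit $\Phi$ with minima and maxima exchanged, so that $\Phi^*(\mathbf a)=-\Phi(-\mathbf a)$. Append a gate that adds its last input to its output. Apply Lemma~\ref{lem:gates} to this circuit, with base $v$. For the input in place $l$, use the sink of value $1/2-\eta\xi_l$ with scale $\eta$. For the last input, use $c$ with scale $\delta$. Direct the arc of $v$ to the vertex of the appended gate.

Apply Lemma~\ref{lem:gates} a second time, to the circuit $\Psi$, with base $c$. For the input in place $l$, use the sink of value $1/2+\eta\xi_l$ with scale $\eta$. For the last input, use $v$ with scale $\delta$. Let $o$ be the output vertex.

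Every cycle uses the arc leaving $v$. After this arc, the average vertices of the appended gate lead to $c$ with a fixed positive probability. So the arena is stopping.

Write $\val(v)=1/2+\delta u$. In the first copy, the inputs represent $-(\xi_l+\delta u/\eta)$ and $-u$. Its output vertex has the same value as its base $v$, so it represents $0$. With $\mathbf 1$ the all-ones vector, this means that $u$ is a root of
\[ G(t)=t+\Phi\bigl(\xi+(\delta t/\eta)\mathbf 1,\ t\bigr). \]
Let $h=h(z)$, and note that $0\le h<B^S$. By Proposition~\ref{prop:circuit}, $|G(h)|\le JB^S\delta/\eta$. Since $\Phi$ is monotone, $G(t)-t$ is nondecreasing, and so
\[ |u-h|\le|G(u)-G(h)|\le JB^S\delta/\eta<1/J . \]
In the second copy, $o$ represents $\Psi(\xi,u)$. This differs by less than $1$ from $\Psi(\xi,h)=f(z)\in\{-1,1\}$. Hence $\val(o)-1/2$ has the sign of $f(z)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
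Let $C_0\ge8$ be such that the arena of Proposition~\ref{prop:game} has at most $C_0m^2R$ vertices, and let $C=512C_0^2$. Take for $m$ the largest power of two at most $b/C_0$, and for $R$ the largest power of two at most $n/(C_0m^2)$. From $b^3\le n$ we get $R\ge m$. From $b\ge C\log_2n$ we get $m\ge32$ and $R\le n\le2^{m/4}$. The arena has at most $n$ vertices, and its sink values are multiples of $2^{-b}$ because $2m+3\le b$.

An affine form in the sink values is an affine form in $(x,y)$. So a linear decision tree deciding whether $\val(o)>1/2$ computes $f$ on all encodings of valid arrays. By Proposition~\ref{prop:lower}, its depth is at least
\[ \frac{m\cdot m^2R}{128}\ \ge\ \frac1{128}\cdot\frac b{2C_0}\cdot\frac n{2C_0}\ =\ \frac{nb}{C}.\qedhere \]
\end{proof}

\begin{corollary}\label{cor:fair}
For every large $N$ there is a stopping arena with fair coins only, one feedback vertex, at most $N$ positional vertices and sinks, and $N^{O(1)}$ average vertices, on which a deterministic linear decision tree needs $\Omega(N^{4/3})$ tests to compare the value of a given vertex with $1/2$. If $C\log_2N\le b\le N^{1/3}$, the worst case over such arenas, for sink values that are multiples of $2^{-b}$, is $\Theta(Nb)$ tests.
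\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:main} with $n=N$, taking $b=\lfloor N^{1/3}\rfloor$ for the first statement. Replace each coin whose bias has $d$ bits by a path of $d$ fair coins. The $t$-th coin leaves the path for the first or the second successor according to whether the $t$-th bit of the bias is $1$ or $0$, and the path ends at the second successor. A coin of bias $0$ or $1$ is simply bypassed. This changes no value, keeps the arena stopping, and creates no cycle avoiding $v$. The matching upper bound is in Proposition~\ref{prop:upper}.
\end{proof}

\end{document}
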